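# Learning how to subsample in cubic regularization: instance-dependent oracle complexity of finite-sum minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much subsampling can save on a given nonconvex sum of $d$ functions with $L$-Lipschitz Hessians, when one oracle call returns the value, gradient and Hessian of one component. Let $m(r)$ be the smallest size of a random weighted subsample that estimates Hessian increments over distance $r$ with standard error $\epsilon/r$. Let $\mathcal C=(\Delta/\epsilon)\sup_r m(r)/r$, where $\Delta$ bounds the initial gap. Over the sums, of unrestricted dimension, that are at least as easy to subsample as the given one, the randomized complexity of finding an $\epsilon$-stationary point is $d+\mathcal C$ up to logarithmic factors.

We then give a subsampled cubic regularization method that knows only $L$ and $\epsilon$ and learns its subsamples from rejected steps. It reaches an approximate second-order stationary point in $\tilde O(d+\mathcal C+d\min\{d,\sqrt{\mathcal C}\})$ expected calls, and the last term is necessary in the worst case. The logarithms involve the dimension and, for this method, the size of near-optimal weights. The general learner enumerates exponentially many subsamples. If the Kolmogorov widths of the components decay like $k^{-\alpha}$, a learner based on linear algebra replaces the worst-case factor $d^{3/4}$ by the optimal $d^{\max\{0,3/4-\alpha/2\}}$, up to logarithms and an additive $\tilde O(d^2)$.

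## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x),\tag{1}$$

where $d$ is large, the starting point is $x_0=0$, and $f(x_0)-\inf f\le\Delta$. We assume throughout:

**(A1)** Each $f_i$ is twice differentiable and $\nabla^2f_i$ is $L$-Lipschitz in the spectral norm.

A *call of the oracle* returns the exact value, gradient and Hessian of one component at one point. Only calls are counted. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. Our method returns a point with

$$\|\nabla f(x)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2f(x))\ge-3\sqrt{L\epsilon}.\tag{2}$$

Put $T:=27\sqrt L\,\Delta\,\epsilon^{-3/2}$. The cubic regularization method (CRM) [7, 20] needs $O(1+T)$ iterations of $d$ calls each. Subsampled variants [4, 11, 14] try to make the iterations cheaper. Gonçalves [11] works under (A1), checks each step a posteriori, and enlarges the Hessian sample when the check fails. Under a summability condition on the function errors, he bounds the number of partial or full evaluations by $O(\epsilon^{-3/2})$. That count does not quantify the saving. It also leaves open which components should be added after a failure.

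The worst-case saving is now known. Variance reduction gave the factor $d^{4/5}$ [28] and then $d^{3/4}$ [22, 27]. Improving on [10], Wu et al. [25] proved that the randomized complexity under (A1) is $\Theta(d+d^{3/4}T)$. However, subsampling is used because data are redundant, and this bound does not depend on redundancy. Here we determine what subsampling can save on each sum, and show that rejected steps reveal how to obtain the saving.

For $w\in\mathbb R^d$ write $f_w:=\sum_iw_if_i$, so that $f=f_{\bar w}$ with $\bar w:=(1/d,\dots,1/d)$. For a random vector $v\in\mathbb R^d$ with finitely many values, define

$$\omega_r(v):=\sup_{\|y-z\|\le r,\ \|u\|=1}\Big(\mathbb E\big\|(\nabla^2f_v(y)-\nabla^2f_v(z))u\big\|^2\Big)^{1/2}.$$

This quantity is nondecreasing in $r$. By Minkowski's inequality it is also subadditive in $r$.

A *rule* is the law of a random weight vector $w$ with finitely many values. Its *size* is the largest number of nonzero entries of $w$. It is *$r$-accurate* if $r\,\omega_r(w-\bar w)\le\epsilon$. Minibatches, importance sampling, stratified sampling and weighted coresets are all rules. Let $m(r)\le d$ be the least size of an $r$-accurate rule, and set

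$$\Phi:=\sup_{r>0}\frac{m(r)}r,\qquad \mathcal C:=\frac{\Delta\Phi}{\epsilon}.\tag{3}$$

The number $\Phi$ is finite because $w=0$ is $r$-accurate when $Lr^2\le\epsilon$. For $\kappa\ge1$, we write $m_\kappa,\Phi_\kappa,\mathcal C_\kappa$ when the weights are restricted to $[-\kappa,\kappa]$.

No lower bound can hold for a single sum, since an algorithm may contain its solution. We therefore attach to $f$ the class $\mathcal F(f,\Delta)$ of all sums $g$ of $d$ twice-differentiable components, in any dimension, such that

$$g(0)-\inf g\le\Delta,\qquad \omega^g_r(v)\le\omega^f_r(v)\quad\text{for all } r,v.$$

Every member satisfies (A1), and every rule is at least as accurate on it as on $f$.

Let $\ell:=\ln(3nd(1+T))$. The symbol $\tilde O$ hides a fixed power of $\ell$, or of $\ell+\ln\kappa$ when $\kappa$ appears. Our results are as follows.

1. For every $f$, the complexity of $\mathcal F(f,\Delta)$ is $\Omega(d+\mathcal C)$ and $\tilde O(d+\mathcal C)$ (Theorems 3.3 and 2.5). The upper bound uses the best rules for $f$. The lower bound holds for all randomized algorithms, in a dimension polynomial in $d$ and $\mathcal C$.
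2. Without knowing any rule, one method needs $\tilde O(d+\mathcal C_\kappa+d\min\{d,\sqrt{\mathcal C_\kappa}\})$ calls on every sum (Theorem 2.6). For large enough $\kappa$ we have $\mathcal C_\kappa\le2\mathcal C$. The extra term is unavoidable in the worst case (Theorem 3.5).
3. If the components span an unknown space of dimension $k$, then $\tilde O(dk+k^{3/4}T)$ calls suffice (Corollary 2.7). If their widths decay like $k^{-\alpha}$, the coefficient of $T$ is $d^{\max\{0,3/4-\alpha/2\}}$ up to logarithms, and this is optimal (Theorem 2.10 and Corollary 3.4).

The closest work is [25]. Its rate corresponds to the largest possible order of $\Phi$, and we take from it the idea of checking a whole round by exact evaluations. Earlier work exploited redundancy through prescribed samplings [12], helper functions [8], coresets [19], and known smoothness in the data [13]. Importance sampling probabilities are learned online in [5]. We know of no earlier instance-dependent characterization for (1), nor of a method that competes with all weighted subsamples. Our estimator is related to the nested and tree-based estimators of [2, 29]. Other borrowed tools are credited where they are used.

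Section 2 presents the method and its analysis, and Subsections 2.1 and 2.2 describe the two learners. Section 3 proves the lower bounds. Section 4 contains final remarks.

## 2 A subsampled CRM that learns its subsamples

Set $\eta:=\epsilon/9$ and $\rho:=\sqrt{\eta/L}$, so that $T=\Delta/(\eta\rho)$. For each *level* $j\ge0$, set

$$r_j:=2^j\rho,\qquad \tau_j:=\frac{\eta}{16(j+1)^2}.$$

A *request* of level $j$ is a pair $(y,z)$ with $\|z-y\|\le r_j$. It defines symmetric matrices of order $n+1$:

$$X_i:=\begin{pmatrix}r_j(\nabla^2f_i(z)-\nabla^2f_i(y))&\gamma_i\\ \gamma_i^T&0\end{pmatrix},\qquad \gamma_i:=\nabla f_i(z)-\nabla f_i(y)-\nabla^2f_i(y)(z-y).$$

Write $X_v:=\sum_iv_iX_i$. We have $\gamma_i=\int_0^1(\nabla^2f_i(y+\theta(z-y))-\nabla^2f_i(y))(z-y)\,d\theta$. Treating the diagonal and off-diagonal blocks separately, Minkowski's inequality gives, for every unit vector $u$,

$$(\mathbb E\|X_vu\|^2)^{1/2}\le2r_j\,\omega_{r_j}(v).\tag{4}$$

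In particular, $\|X_v\|\le2Lr_j^2\|v\|_1$ for deterministic $v$.

For symmetric $B$, let $\Pi_\tau(B)$ be the orthogonal projector onto the span of the eigenvectors whose eigenvalues exceed $\tau$ in absolute value. Note that $\Pi_\tau(B)\preceq B^2/\tau^2$. A rule $p$ is *reliable* for a request of level $j$ if

$$\mathbb E_{w\sim p}\,\Pi_{\tau_j}(X_{w-\bar w})\preceq I/256.\tag{5}$$

Each level has a *learner*, which holds a rule $p_j$. When shown all $d$ matrices of a request, the learner may update $p_j$. It must do so if $p_j$ is not reliable for that request.

For an integer $t\ge1$, let $j(t)$ be the largest $j$ such that $2^j$ divides $t$, and let $t^-:=t-2^{j(t)}$. The *chain* of $t$ consists of the positive integers among $t,t^-,(t^-)^-,\dots$ Their levels $j(\cdot)$ are distinct.

**Algorithm 1.**

**Step 0.** Given $x_0$, $L$ and $\epsilon$, initialize the learners. Set $x:=x_0$ and $J:=0$.

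**Step 1.** Start a *round*. Evaluate all components at $z_0:=x$. Set $g_0:=\nabla f(z_0)$, $H_0:=\nabla^2f(z_0)$, $t:=0$ and $\nu:=\lceil120\ln(4(n+1)2^J)\rceil$.

**Step 2.1.** Let $s_t$ be a global minimizer of $\langle g_t,s\rangle+\frac12\langle H_ts,s\rangle+2L\|s\|^3$. If $\|s_t\|\le\rho$, call the step *short* and set $z_{t+1}:=z_t+s_t$. Otherwise set $z_{t+1}:=z_t+\rho s_t/\|s_t\|$. Increase $t$ by one. Go to Step 3 if the step was short, if $t=2^J$, or if Step 2.2 has used at least $d$ calls in this round.

**Step 2.2.** Consider the request $(z_{t^-},z_t)$ of level $j=j(t)$. Draw $w^1,\dots,w^\nu$ independently from $p_j$, and evaluate the components in their supports at both points. Let $\hat X$ be a symmetric minimizer of $\sum_l\|X_{w^l}-\hat X\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Let $\hat A$ and $\hat\gamma$ be its upper blocks. Set

$$H_t:=H_{t^-}+\hat A/r_j,\qquad g_t:=g_{t^-}+H_{t^-}(z_t-z_{t^-})+\hat\gamma,$$

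and go to Step 2.1.

**Step 3.** Evaluate all components at $z_t$. If $z_t$ satisfies (2), stop. If the last step was not short and $f(z_t)\le f(z_0)-t\eta\rho$, *accept* the round: set $x:=z_t$, increase $J$ by one if $t=2^J$, and go to Step 1.

**Step 4.** *Reject* the round. If the last step was short, set $t_*:=t-1$. Otherwise find by bisection an index $t_*<t$ with

$$f(z_{t_*})\le f(z_0)-t_*\eta\rho,\qquad f(z_{t_*+1})>f(z_0)-(t_*+1)\eta\rho.$$

For each $t'$ in the chain of $t_*$, evaluate all components at $z_{t'}$ and show the request of index $t'$ to the learner of level $j(t')$. Decrease $J$ by one and go to Step 1.

We make two comments. (i) The output is verified exactly, so only the cost is random. (ii) As in [11], a rejection changes the sample. Here Step 4 first locates the estimate that caused the failure, and the learner uses it to choose the new sample.

Call an index $t$ *accurate* if $\|g_t-\nabla f(z_t)\|\le\eta$ and $\|H_t-\nabla^2f(z_t)\|\le\eta/\rho$.

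**Lemma 2.1.** *Let $t$ be accurate. If $s_t$ is short, then $z_{t+1}$ satisfies (2). Otherwise $f(z_{t+1})\le f(z_t)-\eta\rho$.*

*Proof.* Put $\lambda:=6L\|s_t\|$. A global minimizer of the cubic model satisfies $(H_t+\lambda I)s_t=-g_t$ and $H_t+\lambda I\succeq0$ [7, Theorem 3.1]. Recall that $L\rho^2=\eta$.

If the step is short, Taylor's formula gives $\|\nabla f(z_{t+1})\|\le6\eta+\eta+\eta+\eta/2<\epsilon$. Also $\lambda_{\min}(\nabla^2f(z_{t+1}))\ge-8L\rho\ge-3\sqrt{L\epsilon}$.

Otherwise, with $\theta:=\rho/\|s_t\|<1$,

$$\theta\langle g_t,s_t\rangle+\tfrac{\theta^2}2\langle H_ts_t,s_t\rangle=-\big(\theta-\tfrac{\theta^2}2\big)\langle(H_t+\lambda I)s_t,s_t\rangle-\tfrac{\lambda\rho^2}2\le-3\eta\rho.$$

Hence $f(z_{t+1})-f(z_t)\le(-3+1+\frac12+\frac16)\eta\rho\le-\eta\rho$. ∎

Thus the index $t_*$ of Step 4 is never accurate. Since the index $0$ is accurate, a rejection requires $J\ge1$.

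Say that a request of level $j$ is *well answered* if $\|\hat X-X_{\bar w}\|\le4\tau_j$.

**Lemma 2.2.** *If all requests in the chain of $t$ are well answered, then $t$ is accurate.*

*Proof.* Let $t_0=t>t_1>\cdots$ be the chain and $j_l:=j(t_l)$. Let $E_l$ and $e_l$ be the errors in $\hat A$ and $\hat\gamma$ at index $t_l$. Both have norm at most $4\tau_{j_l}$. Unrolling Step 2.2 gives

$$H_t-\nabla^2f(z_t)=\sum_l\frac{E_l}{r_{j_l}},\qquad g_t-\nabla f(z_t)=\sum_l\Big(e_l+\frac{E_l(z_t-z_{t_l})}{r_{j_l}}\Big).$$

Since $t-t_l<2^{j_l}$, we have $\|z_t-z_{t_l}\|\le r_{j_l}$. The levels are distinct and $\sum_j8\tau_j<\eta$, so both bounds follow. ∎

The matrix $\hat X$ is a geometric median [17] in the nuclear norm. The next lemma shows that it is accurate in the spectral norm. A different estimator for this purpose is given in [18].

**Lemma 2.3.** *If $p_j$ is reliable for a request, then the request is well answered with conditional probability at least $1-2^{-J}/4$.*

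*Proof.* Put $\tau:=\tau_j$, $Y_l:=X_{w^l-\bar w}$, $P_l:=\Pi_\tau(Y_l)$ and $Z:=\hat X-X_{\bar w}$. For independent random matrices $0\preceq P_l\preceq I$ of order $n+1$, the matrix Chernoff bound [24] states that

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_lP_l\big)\ge a\Big)\le(n+1)\exp\Big((e-1)\lambda_{\max}\big(\textstyle\sum_l\mathbb EP_l\big)-a\Big).$$

By (5), the inequality $\nu^{-1}\sum_lP_l\preceq I/64$ therefore fails with probability at most $(n+1)e^{-\nu/120}\le2^{-J}/4$. Assume that it holds.

Suppose $Z\neq0$. After changing all signs if necessary, there is a unit vector $u$ with $Zu=\lambda u$ and $\lambda=\|Z\|$. By optimality, there are subgradients $S_l$ of the nuclear norm at $Y_l-Z$ with $\sum_lS_l=0$. Let $Q_l$ project onto the nonnegative eigenspace of $Y_l-Z$. Then $S_l\preceq2Q_l-I$, so $\nu^{-1}\sum_l\|Q_lu\|^2\ge1/2$.

For $u_l:=u-P_lu$ we have

$$\lambda\|Q_lu_l\|\le\|(Y_l-Z+\lambda I)u_l\|=\|Y_lu_l+(Z-\lambda I)P_lu\|\le\tau+2\lambda\|P_lu\|.$$

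Hence $\|Q_lu\|\le\tau/\lambda+3\|P_lu\|$. Taking the root mean square over $l$ gives $1/\sqrt2\le\tau/\lambda+3/8$. So $\lambda\le4\tau$. ∎

The following estimate applies to any learners. Let $\bar J:=\lceil\log_2(2+2T)\rceil$.

**Proposition 2.4.** *Suppose that the learner of level $j$ always holds a rule of size at most $S_j$ and makes at most $M_j$ updates. Then Algorithm 1 stops almost surely at a point satisfying (2). For every integer $0\le J_0\le\bar J$, its expected number of calls is*

$$O\Big(\ell^2T\sum_{j<\bar J}2^{-j}S_j+\ell d\Big(\ell+2^{-J_0}T+\sum_{j<J_0}M_j\Big)\Big).\tag{6}$$

*Proof.* Every accepted step lowers $f$ by $\eta\rho$ on average over its round, so accepted rounds contain at most $T$ steps in total. Hence $J\le\bar J$ and $\nu=O(\ell)$ throughout. A round makes at most $3d$ calls in Step 2.2 and $O(J+1)$ full evaluations. It therefore costs $O(\ell d)$, and it remains to count rounds.

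*Accepted rounds that leave $J$ unchanged.* Each spends at least $d$ calls in Step 2.2. A round of $t$ steps has at most $2^{-j}t$ requests of level $j$, each costing at most $2\nu S_j$. So there are $O(\ell T\sum_{j<\bar J}2^{-j}S_j/d)$ such rounds.

*Rounds that change $J$.* There are at most $2^{-J_0}T$ increases from values $J\ge J_0$. Hence there are at most as many decreases from values $J>J_0$. Let $D$ be the number of decreases from values $J\le J_0$. There are at most $D+J_0$ increases from values $J<J_0$.

Call a round *unlucky* if some request is not well answered although its rule is reliable. By Lemma 2.3, this has conditional probability at most $1/4$. By Lemmas 2.1 and 2.2, every rejected round is unlucky or causes an update at a level below $J$. Thus $D\le\sum_{j<J_0}M_j+U$, where $U$ counts the unlucky rounds.

The number $N$ of rounds therefore satisfies $N\le N_0+2U$, where

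$$N_0=O\Big(\frac{\ell T}d\sum_{j<\bar J}2^{-j}S_j+\ell+2^{-J_0}T+\sum_{j<J_0}M_j\Big)$$

is deterministic. The same inequality holds for the run truncated after any fixed number of rounds, and there $\mathbb EU\le\mathbb EN/4$. Hence $\mathbb EN\le2N_0$ for every truncation. Monotone convergence completes the proof. ∎

Define $R_j:=128\,\epsilon\,r_j/\tau_j\ge r_j$. This sequence is increasing, and

$$2^{-j}TR_j=O\big((j+1)^2\Delta/\epsilon\big).\tag{7}$$

By (4), an $R_j$-accurate rule satisfies, for every request of level $j$ and every unit vector $u$,

$$(\mathbb E\|X_{w-\bar w}u\|^2)^{1/2}\le2\epsilon r_j/R_j=\tau_j/64.\tag{8}$$

In particular, it is always reliable.

**Theorem 2.5 (Known rules).** *Assume (A1), and let each $p_j$ be a fixed $R_j$-accurate rule for $f$ of size $m(R_j)$. On every member of $\mathcal F(f,\Delta)$, Algorithm 1 returns a point satisfying (2) after $O(\ell^2d+\ell^5\mathcal C)$ expected calls. Here $\ell$ refers to the dimension of that member.*

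*Proof.* The rules are $R_j$-accurate for every member. Apply (6) with $S_j=\Phi R_j$, $M_j=0$ and $J_0=\bar J$, and use (7). ∎

### 2.1 Learning an arbitrary rule

We use multiplicative weights [16] over a growing family of subsamples. Fix a level $j$ and let $\beta:=\tau_j/(128dLr_j^2)$. Thus $1/\beta=2048\,d\,(j+1)^24^j$. For $w\in\beta\mathbb Z^d$ define

$$\operatorname{len}(w):=\sum_{i:\,w_i\ne0}\ln\big(4d(w_i/\beta)^2\big),\qquad \mathcal W_s:=\{w\in\beta\mathbb Z^d:\operatorname{len}(w)\le s\}.$$

Since $\sum_we^{-\operatorname{len}(w)}=(1+\pi^2/(12d))^d\le e$, we have $|\mathcal W_s|\le e^{s+1}$. Each member of $\mathcal W_s$ has at most $s$ nonzero entries, and $\mathcal W_1=\{0\}$.

**Learner A.** Work in phases $s=1,2,4,\dots$ Start phase $s$ with $p_j$ uniform on $\mathcal W_s$. Update only when shown a request for which $p_j$ is not reliable. In that case, choose a unit vector $u$ such that the loss

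$$c(w):=\langle\Pi_{\tau_j}(X_{w-\bar w})u,u\rangle\in[0,1]$$

has mean above $1/256$ under $p_j$. Multiply $p_j(w)$ by $e^{-c(w)}$ and normalize. After $1400s$ updates, start the next phase.

**Theorem 2.6 (Unknown rules).** *Assume (A1). Algorithm 1 with Learner A uses only $x_0$, $L$ and $\epsilon$, and returns a point satisfying (2). For every $\kappa\ge1$ and $R>0$, its expected number of calls is*

$$\tilde O\Big(\mathcal C_\kappa+d\Big(1+m_\kappa(R)+\frac\Delta{\epsilon R}\Big)\Big).\tag{9}$$

*In particular, it is $\tilde O(d+\mathcal C_\kappa+d\min\{d,\sqrt{\mathcal C_\kappa}\})$.*

*Proof.* Fix $j<\bar J$ and put

$$s_j^*:=m_\kappa(R_j)\ln(4d\kappa^2/\beta^2)=\tilde O(m_\kappa(R_j)).$$

If $m_\kappa(R_j)=0$, the initial rule $w=0$ is always reliable, so $S_j=M_j=0$.

Otherwise, take an $R_j$-accurate rule of size $m_\kappa(R_j)$ with weights in $[-\kappa,\kappa]$. Round its weights toward zero to multiples of $\beta$, and call the result $p^*$. It is supported on $\mathcal W_s$ for every $s\ge s_j^*$. Rounding changes $X_w$ by at most $2Lr_j^2d\beta=\tau_j/64$. With (8), this shows that every loss has mean at most $1/1024$ under $p^*$.

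Consider a phase $s\ge s_j^*$ after $M$ updates with losses $c_1,\dots,c_M$. Put

$$W:=\sum_{w\in\mathcal W_s}e^{-c_1(w)-\dots-c_M(w)}.$$

Since $e^{-c}\le1-(1-1/e)c$ on $[0,1]$, each update multiplies $W$ by at most $1-(1-1/e)/256\le e^{-0.00246}$. On the other hand, some $w$ in the support of $p^*$ has total loss at most $M/1024$. Hence

$$e^{-M/1024}\le W\le e^{s+1-0.00246M}.$$

This forces $M<1400s$, so the phase never ends. We may thus take $S_j=2s_j^*$ and $M_j=5600s_j^*$.

By (7), the first term of (6) is $\tilde O(\mathcal C_\kappa)$. Let $J_0\le\bar J$ be the largest integer such that $R_j\le R$ for all $j<J_0$. Then $\sum_{j<J_0}M_j=\tilde O(m_\kappa(R))$. If $J_0=\bar J$, then $2^{-J_0}T\le1$. Otherwise $R_{J_0}>R$, and (7) gives $2^{-J_0}T=\tilde O(\Delta/(\epsilon R))$. This proves (9).

For the last claim, take $R=\sqrt{\Delta/(\epsilon\Phi_\kappa)}$ or let $R\to\infty$. ∎

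**Corollary 2.7.** *Assume (A1), and suppose that, modulo quadratic polynomials, the $f_i$ lie in a linear space of dimension $k\ge1$. Without knowing $k$ or the space, the method of Theorem 2.6 needs $\tilde O(dk+k^{3/4}T)$ expected calls.*

*Proof.* By Carathéodory's theorem, there is a probability vector $w^\circ$ with at most $k+1$ nonzero entries such that $f_{w^\circ}-f$ is quadratic. Averaging $m$ indices drawn independently from $w^\circ$ gives $r\omega_r(w-\bar w)\le Lr^2/\sqrt m$. Hence

$$m_1(r)\le\min\{k+1,\lceil(Lr^2/\epsilon)^2\rceil\},$$

and $m_1(r)=0$ if $Lr^2\le\epsilon$. It follows that $\Phi_1\le2k^{3/4}\sqrt{L/\epsilon}$. Let $R\to\infty$ in (9). ∎

**Remark 2.8.** (i) For large $\kappa$, depending on $f$ and $\epsilon$, we have $\Phi_\kappa\le2\Phi$. This is clear if $\Phi=0$. Otherwise, for $k=0,\dots,d-1$, there is a rule of size at most $k$ that is accurate at radius $(k+1)/(2\Phi)$. Take $\kappa$ to bound the weights of these $d$ rules, and use $\bar w$ at larger radii.

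(ii) With $w^\circ=\bar w$, the rules in the last proof require no knowledge of $f$. Proposition 2.4 then gives $\tilde O(d+d^{3/4}T)$ calls. Alternating this version with a learning version, call by call, gives the better of the two bounds within a constant factor.

### 2.2 Learning by linear algebra

Learner A maintains exponentially many weights. We can avoid this under the following bound on Kolmogorov widths, where $\alpha>0$.

**(A2)** For each $k\ge1$ there are functions $\varphi_1,\dots,\varphi_d$, spanning a space of dimension at most $k$, such that every $\nabla^2(f_i-\varphi_i)$ is $Lk^{-\alpha}$-Lipschitz.

For example, let $f_i=F(\cdot,\xi_i)$ with $F$ smooth and $\xi_i\in[0,1]^p$. Suppose that the $\xi$-derivatives of $F$ up to order $q$ have $L$-Lipschitz Hessians in $x$. Piecewise Taylor expansion in $\xi$ gives (A2) with $\alpha=q/p$, after multiplying $L$ by a constant depending on $p$ and $q$. The method will not need the $\xi_i$, the $\varphi_i$ or $\alpha$.

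The next rule is an iterated Monte Carlo projection, as in [15].

**Lemma 2.9.** *Let $P$ be an orthogonal projector on $\mathbb R^d$ of rank $k$, and let $b,s\ge1$ be integers. There is an explicit rule of size at most $2bk+s$ such that, for all $a\in\mathbb R^d$,*

$$\mathbb E\langle w-\bar w,a\rangle^2\le\frac{2\|(I-P)a\|^2+2^{-b}\|a\|^2}{ds}.$$

*Proof.* Let $D_1,\dots,D_b$ be independent. Each is an average of $2k$ independent matrices $e_ie_i^T/\pi_i$, where $i$ is drawn with probability $\pi_i:=P_{ii}/k$. If $k=0$, take $D_l=0$. Then $\mathbb E\,PD_l=P$, and for every $y$,

$$\mathbb E\|P(I-D_l)y\|^2\le\frac1{2k}\sum_{\pi_i>0}\frac{y_i^2P_{ii}}{\pi_i}\le\frac{\|y\|^2}2.$$

The final bound is trivial when $k=0$. Set $a^0:=0$ and $a^l:=a^{l-1}+PD_l(a-a^{l-1})$. We have the orthogonal decomposition

$$a-a^l=(I-P)a+P(I-D_l)(a-a^{l-1}).$$

By induction, $\mathbb E\|a-a^b\|^2\le2\|(I-P)a\|^2+2^{-b}\|a\|^2$.

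Estimate $\langle\bar w,a\rangle$ by $\langle\bar w,a^b\rangle$ plus the average of $s$ independently and uniformly drawn entries of $a-a^b$. This estimate is linear in $a$ and uses at most $2bk+s$ entries, so it defines $w$. Its mean square error is at most $\mathbb E\|a-a^b\|^2/(ds)$. ∎

Fix a level $j$ and let

$$b:=\big\lceil\log_2\big(2^{14}L^2r_j^4/\tau_j^2\big)\big\rceil=\lceil22+4j+4\log_2(j+1)\rceil.$$

For a request, a unit vector $u$ and an integer $s\ge1$, let $Z(u)\in\mathbb R^{d\times(n+1)}$ have rows $64(X_iu)^T/(\tau_j\sqrt{ds})$. By (4), $\|Z(u)\|_F^2\le2^b$.

**Learner B.** Work in phases $s=1,2,4,\dots$ Start each phase with $V:=0\in\mathbb R^{d\times d}$. Let $P$ project onto the eigenvectors of $V$ with eigenvalues at least $4$, and let $p_j$ be the rule of Lemma 2.9. When shown a request, find the unit vector $u$ maximizing $\|(I-P)Z(u)\|_F^2$, which is an eigenvalue problem. If the maximum exceeds $7$, add $Z(u)Z(u)^T$ to $V$. If then $\ln\det(I+V/4)>8sb$, start the next phase.

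**Theorem 2.10.** *Assume (A1) and (A2). Algorithm 1 with Learner B uses only $x_0$, $L$ and $\epsilon$. It returns a point satisfying (2) after an expected number of calls of*

$$\tilde O\Big(d^{\max\{0,\,3/4-\alpha/2\}}\,T+d\min\big\{d,(1+T)^{4/(2\alpha+5)}\big\}\Big).$$

*Proof.* Suppose that the learner does not update. Applying Lemma 2.9 to the columns of $Z(u)$ gives, for all unit $u$,

$$\mathbb E\|X_{w-\bar w}u\|^2\le(2\cdot7+1)\tau_j^2/4096<\tau_j^2/256.$$

So the rule is reliable, and Learner B is a valid learner.

We use a determinant potential, as in online row sampling [9]. Since $(4I+V)^{-1}\succeq(I-P)/8$, an update with $Z=Z(u)$ multiplies $\det(I+V/4)$ by

$$\det\big(I+Z^T(4I+V)^{-1}Z\big)\ge1+\|(I-P)Z\|_F^2/8>e^{1/2}.$$

Hence phase $s$ has at most $17sb$ updates. During the phase, $\operatorname{rank}P\le8sb/\ln2\le12sb$, so the rule has size at most $25sb^2$.

Let $s\ge s_j^*:=\min\{d,2^{b/(2\alpha+1)}\}$. We claim that a projector $P^*$ of rank at most $s$ satisfies $\|(I-P^*)Z(u)\|_F^2\le1$ for all requests and all unit $u$. If $s\ge d$, take $P^*=I$. Otherwise use (A2) with $k=s$, and let $P^*$ project onto

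$$\{(\Lambda\varphi_1,\dots,\Lambda\varphi_d):\Lambda\text{ a linear functional}\}.$$

Each entry of $X_iu$ is a linear functional of $f_i$. Applying (4) to the functions $f_i-\varphi_i$ gives $\|(I-P^*)Z(u)\|_F^2\le2^bs^{-2\alpha-1}\le1$, as claimed.

After $M\le17sb$ updates in such a phase, $\operatorname{tr}V\le2^bM$. The eigenvalues of $V$ other than the $s$ largest sum to at most $\operatorname{tr}((I-P^*)V)\le M$. By concavity of the logarithm and $b\ge22$,

$$\ln\det(I+V/4)\le s\ln\Big(1+\frac{2^bM}{4s}\Big)+\frac M4\le sb+\frac{17sb}4<8sb.$$

So this phase never ends. With $\chi:=4/(2\alpha+1)$, we conclude that $S_j$ and $M_j$ are $\tilde O(\min\{d,2^{\chi j}\})$ for $j<\bar J$.

Finally, $2^{-j}\min\{d,2^{\chi j}\}\le d^{\max\{0,1-1/\chi\}}$, and $1-1/\chi=3/4-\alpha/2$. Apply (6), either with $J_0=\bar J$ or with $2^{J_0}$ of order $(1+T)^{1/(1+\chi)}$. ∎

For $\alpha\ge3/2$ and $T\ge d^2$, the bound is $\tilde O(T)$. Up to logarithms, this is the cost of the CRM on a single component.

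## 3 Lower complexity bounds

An algorithm *solves* a family of sums if, on each member, it outputs an $\epsilon$-stationary point with probability at least $1/2$. It may be randomized and adaptive, and may query and output arbitrary points.

We use two standard facts.

- Suppose that, on a random member, the algorithm succeeds in fewer than $Q$ calls with probability at most $1/4$. Then its expected number of calls is at least $Q/4$ on some member.
- A uniform unit vector of $\mathbb R^D$ has inner product at least $\theta>0$ with a fixed vector of norm at most $1$ with probability at most $e^{-D\theta^2/2}$ [3].

The key step turns the absence of a small accurate rule into vectors whose mean is hard to find.

**Lemma 3.1.** *If $\Phi>0$, there are a radius $r\ge1/\Phi$, an integer $q$ with $\Phi r/4\le q\le d$, and vectors $a_1,\dots,a_d\in\mathbb R^d$ with mean $\bar a$, such that:*

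*(a) $\|\bar a\|=1$;*

*(b) $(\mathbb E\|\sum_iv_ia_i\|^2)^{1/2}\le r\omega_r(v)/\epsilon$ for every random $v$ with finitely many values;*

*(c) $\bar a$ is at distance at least $1/16$ from the span of any $q-1$ of the $a_i$.*

*Proof.* Choose $r$ with $m:=m(r)>\Phi r/2$. Then $1\le m\le\Phi r$, and $k:=m(r/4)\le\Phi r/4<m/2$.

Let $\mathcal K$ be the closed convex hull of the Gram matrices of the families

$$\big(r(\nabla^2f_i(y)-\nabla^2f_i(z))u\big)_{i\le d},\qquad\|y-z\|\le r,\quad\|u\|=1.$$

By (A1), $\mathcal K$ is compact. Moreover,

$$r^2\omega_r(v)^2=\max_{\Sigma\in\mathcal K}\operatorname{tr}\big(\Sigma\,\mathbb E\,vv^T\big).\tag{10}$$

The matrices $\mathbb E(w-\bar w)(w-\bar w)^T$ of rules of size below $m$ form a convex set. For each of them, the maximum in (10) exceeds $\epsilon^2$. By the minimax theorem [23], a single $\Sigma\in\mathcal K$ satisfies $(w-\bar w)^T\Sigma(w-\bar w)\ge\epsilon^2$ for all $w$ with fewer than $m$ nonzero entries.

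Write $\Sigma$ as the Gram matrix of $a_1^\circ,\dots,a_d^\circ\in\mathbb R^d$. Their mean $\bar a^\circ$ is at distance at least $\epsilon$ from the span of any $m-1$ of them.

By subadditivity, an $(r/4)$-accurate rule of size $k$ has $r\omega_r(w-\bar w)\le16\epsilon$. By (10), one of its values $w^\circ$ satisfies $\|\sum_iw_i^\circ a_i^\circ-\bar a^\circ\|\le16\epsilon$. Let $P$ project onto the orthogonal complement of $\{a_i^\circ:w_i^\circ\ne0\}$. Then $\delta:=\|P\bar a^\circ\|$ lies in $[\epsilon,16\epsilon]$.

Set $a_i:=Pa_i^\circ/\delta$ and $q:=m-k>m/2$. Item (a) is immediate, and (b) follows from (10) and $\delta\ge\epsilon$. For (c), adjoin the support of $w^\circ$ to the $q-1$ given indices. The resulting set has at most $m-1$ elements, so the distance is at least $\epsilon/\delta\ge1/16$. ∎

We insert these vectors into a chain in the style of [6], using the radial map and flat gates of [21, 25]. Means of randomly rotated orthonormal vectors were used as hidden directions in [26].

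Let $\psi(z):=z/\sqrt{1+\|z\|^2}$ and $\mu:=10^{-8}$. Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,0.999]$ and to $1$ on $[0.9995,\infty)$. For $j=1,\dots,K$, let $a_{1j},\dots,a_{dj}\in\mathbb R^D$ have a unit vector $u_j$ as their mean. For $x=(x^1,\dots,x^K)\in(\mathbb R^D)^K$, put $t_0:=1$ and $t_j:=\langle u_j,\psi(x^j)\rangle$. Define

$$h_i(x):=\frac\mu2\|x\|^2-\sum_{j=1}^K\Gamma(t_{j-1})\,\langle a_{ij},\psi(x^j)+u_j\rangle.\tag{11}$$

The average is $h=\frac\mu2\|x\|^2-\sum_j\Gamma(t_{j-1})(t_j+1)$.

**Lemma 3.2.** *There are absolute constants $c_0>0$ and $B\ge1$ such that, for every $\lambda>0$, the components $g_i(x):=(2\epsilon\lambda/c_0)\,h_i(x/\lambda)$ and their average $g$ satisfy:*

*(a) $g(0)-\inf g\le4K\epsilon\lambda/c_0$;*

*(b) $\|\nabla g(\lambda x)\|\ge2\epsilon$ whenever $t_K\le0.999$ at $x$;*

*(c) for all $v\in\mathbb R^d$ and all $y,z$,*

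$$\|\nabla^2g_v(y)-\nabla^2g_v(z)\|\le\frac{B\epsilon}{2\lambda}\max_j\Big\|\sum_iv_ia_{ij}\Big\|\,\min\Big\{\frac{\|y-z\|}\lambda,1\Big\}.$$

*Proof.* Item (a) follows from $h(0)=-1$ and $h\ge-2K$.

For (b), let $j$ be the first index with $t_j<0.9995$, so that $\Gamma(t_{j-1})=1$. Write $z=x^j$, $u=u_j$, $t=t_j$ and $\sigma=\sqrt{1+\|z\|^2}$. The gradient of $h$ with respect to $x^j$ is

$$G=\mu z-\theta\,\frac{u-t\psi(z)}\sigma\qquad\text{for some }\theta\in[1,\,1+2\max\Gamma'].$$

If $G=0$, then $z=\zeta u$ for a scalar $\zeta$, and $\mu\zeta=\theta/\sigma^3$. Hence $\zeta>0$ and $\sigma^4\ge\zeta\sigma^3\ge10^8$. This gives $t>0$ and $t^2=1-\sigma^{-2}\ge0.9999$, which is impossible for $t\le0.9995$.

The norm of $G$ depends only on $\theta$ and on the two coordinates of $z$ along and across $u$. It is continuous, and it tends to infinity with $\|z\|$ uniformly in $\theta$. It therefore has a positive minimum $c_0$ on the closed set $\{t\le0.9995\}$, independent of $D$ and $K$. Scaling gives (b).

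For (c), the quadratic term cancels. The map $\psi$ and its first three derivatives are bounded independently of $D$. So the $j$-th term of $h_v$ has second and third derivatives bounded by an absolute constant times $\|\sum_iv_ia_{ij}\|$. This term involves only $x^{j-1}$ and $x^j$. Hence the even terms together have a block-diagonal Hessian, as do the odd terms. This bounds the Hessian increments of $h_v$ independently of $K$, and scaling gives (c). ∎

**Theorem 3.3.** *Let $f$ be any sum satisfying (A1), not necessarily bounded below, and let $\Delta,\epsilon>0$. Every algorithm that solves $\mathcal F(f,\Delta)$ needs $\Omega(d+\mathcal C)$ expected calls on some member of dimension $O\big((1+\mathcal C)(d+\ln(2+\mathcal C))\big)$. The constants are absolute.*

*Proof.* *The term $d$.* On $\mathbb R$, let $g_i(x)=(16d^2\epsilon^2/\Delta)x^2+\xi_ix$, with the $\xi_i$ independent and uniform on $[0,8d\epsilon]$. The gap is at most $\Delta$ and $\omega^g\equiv0$, so $g\in\mathcal F(f,\Delta)$. After fewer than $d$ calls, some $\xi_i$ is unseen. Given the other values, $g'$ at the output is uniform on an interval of length $8\epsilon$. So the output succeeds with probability at most $1/4$.

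*The hard sums.* Assume $\Phi>0$ and take $r,q,a_i$ from Lemma 3.1. Set $\lambda:=Br$ and $K:=\lfloor c_0\Delta/(4\epsilon\lambda)\rfloor=O(\mathcal C)$. If $K=0$, then $\mathcal C=O(\Phi r)=O(d)$ and we are done. Otherwise $Kq\ge c_0\mathcal C/(32B)$.

Let $U_1,\dots,U_K:\mathbb R^d\to\mathbb R^D$ be independent uniformly random linear isometries. Put $a_{ij}:=U_ja_i$, so that $u_j=U_j\bar a$. By Lemma 3.2(a), the gap of $g$ is at most $\Delta$. By Lemmas 3.2(c) and 3.1(b), for every $r'>0$,

$$\omega_{r'}^g(v)\le\tfrac12\,\omega^f_r(v)\min\{r'/r,1\}\le\omega^f_{r'}(v).$$

The last inequality uses monotonicity if $r'\ge r$, and $\omega_r\le\lceil r/r'\rceil\,\omega_{r'}$ if $r'<r$. Thus $g\in\mathcal F(f,\Delta)$.

*The information available.* Fix the random bits of the algorithm and treat its output as one more query. By padding or truncating, consider exactly $Kq$ queries, split into $K$ phases of length $q$. In a simulated run, answer the queries of phase $j$ after deleting the terms of (11) with index above $j$. The number $\langle a_{ij},u_j\rangle=\langle a_i,\bar a\rangle$ is not random. Hence a reply for component $i$ in phase $j$ depends only on $U_1,\dots,U_{j-1}$ and $U_ja_i$.

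Consider a query of phase $j$. Condition on $U_1,\dots,U_{j-1}$ and on the at most $q-1$ vectors $U_ja_i$ used so far. This determines the query. Let $P$ project onto the span of the corresponding $a_i$.

The vector $U_jP\bar a$ is determined. By Lemma 3.1(c), its norm is at most $\sqrt{255/256}<0.9981$. By rotational invariance, $U_j(I-P)\bar a$ is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $D-d$. The vectors $u_{j'}$ with $j'>j$ are uniform. Thus, for each $j'\ge j$, at the rescaled query point,

$$\mathbb P(t_{j'}\ge0.999)\le\exp\big(-(D-d)(0.0009)^2/2\big).$$

There are at most $K^2q$ such events. With $D=d+O(\ln(2Kq))$, none occurs with probability at least $3/4$.

In that case the deleted terms vanish near every query. By induction, the simulated and true runs coincide. If the algorithm made fewer than $Kq$ calls, its output has $t_K<0.999$ and fails by Lemma 3.2(b). ∎

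**Corollary 3.4.** *Every algorithm that solves all sums satisfying (A1) and (A2) with gap at most $\Delta$, in all dimensions, needs $\Omega(d+d^{\max\{0,3/4-\alpha/2\}}T)$ expected calls on one of them.*

*Proof.* Let $L':=Ld^{-\alpha}$ and $f_i(y):=L'y_0^2y_i/4$ for $y=(y_0,\dots,y_d)$. These components have $L'$-Lipschitz Hessians, and so do those of every $g\in\mathcal F(f,\Delta)$. Such a $g$ satisfies (A2): take $\varphi_i=0$ for $k\le d$ and $\varphi_i=g_i$ for $k>d$.

Using the displacement $re_0$ and $u=e_0$ gives $\omega_r(v)\ge\frac12L'r(\mathbb E\|v\|^2)^{1/2}$. If $w$ has at most $d/2$ nonzero entries, then $\|w-\bar w\|^2\ge1/(2d)$. Hence $m(r)>d/2$ at $r=2d^{1/4}\sqrt{\epsilon/L'}$. Theorem 3.3 gives $\Omega(d+d^{3/4-\alpha/2}T)$.

Next take $f_i(y):=Ly^3/6$ on $\mathbb R$ for all $i$. The components of any member of $\mathcal F(f,\Delta)$ differ by quadratics, so (A2) holds. Since $m(2\sqrt{\epsilon/L})=1$, Theorem 3.3 gives $\Omega(T)$. ∎

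Finally, we show that the learning term in Theorem 2.6 is necessary. Each link of the chain is hidden in one random component, in the spirit of the probabilistic chains of [1].

**Theorem 3.5 (Price of learning).** *Let $K$ be an integer with $1\le K\le d$, and let $\Delta,\epsilon>0$. There is a family of sums in dimension $O(K\ln(2d))$ with the following properties. Each member has gap at most $\Delta$ and $\mathcal C_1=O(K^2)$. All satisfy (A1) with a common $L$ for which $T=O(K\sqrt d)$. Every algorithm that solves the family needs $\Omega(dK)$ expected calls on some member.*

*Proof.* Draw unit vectors $u_j\in\mathbb R^D$ and indices $i_j\in\{1,\dots,d\}$, all independently and uniformly. Put $a_{ij}:=d\,u_j$ if $i=i_j$, and $a_{ij}:=0$ otherwise. Take $\lambda:=c_0\Delta/(4K\epsilon)$. By Lemma 3.2, the gap is at most $\Delta$ and (A1) holds with $L=B\epsilon d/(2\lambda^2)$. This gives $T=O(K\sqrt d)$.

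By Lemma 3.2(c), the rule with weight $1/d$ on each element of $\{i_1,\dots,i_K\}$ is $r$-accurate for every $r$. Also, $w=0$ is $r$-accurate for $r\le\lambda/\sqrt B$. Hence $\Phi_1\le K\sqrt B/\lambda$ and $\mathcal C_1=O(K^2)$.

Simulate the run as in Theorem 3.3, but now end phase $j$ with its first call to component $i_j$. Before that call, the replies of phase $j$ do not involve $u_j$, and they reveal about $i_j$ only that it has not been tried. So every query of phase $j$ is chosen independently of $u_j,\dots,u_K$. Moreover, given the past, the phase has at most $d/16$ queries with probability at most $1/16$.

By Markov's inequality, with probability at least $7/8$ fewer than $K/2$ phases are that short. In that case, the first $Q:=\lfloor dK/32\rfloor+1$ queries all belong to phases $1,\dots,K$. With $D=O(\ln(2d))$, a union bound shows that, with probability at least $7/8$, each of these queries lying in a phase $j$ has $t_{j'}<0.999$ for all $j'\ge j$.

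When both events hold, the simulated and true runs coincide up to query $Q$. An output produced after fewer than $Q$ calls then fails by Lemma 3.2(b). ∎

On this family, knowing the best rules gives cost $\tilde O(d+K^2)$ by Theorem 2.5. Without that knowledge, the cost is $dK$ up to logarithms, by Theorems 2.6 and 3.5.

## 4 Final remarks

Under (A1), the number $\Phi$ determines the randomized oracle complexity of the class $\mathcal F(f,\Delta)$ up to logarithmic factors. A subsampled CRM attains this complexity without prior knowledge of the data, apart from a learning term of at most $\tilde O(d^2)$. As a function of $d$ and $\mathcal C_\kappa$, that term is optimal up to logarithms.

These results concern exact oracle calls. The lower bounds need a dimension that grows with the other parameters. Learner A takes exponential time, and its bound contains a power of $\ln\kappa$. With Learner B, the method needs only linear algebra, cubic subproblems and convex programs of polynomial size, but its guarantee is stated in terms of (A2). We have not analyzed inexact solution of these subproblems or tested the method numerically. It remains open how closely a polynomial-time learner can approach $\Phi$ on every sum.
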